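\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Peig}{P_{\mathrm{eig}}}
\newcommand{\Popt}{P_{\mathrm{opt}}}

\begin{document}

\title{How Often Must a Stochastic Safety Filter Intervene?\\ Sharp Asymptotics Near the Optimal Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dominant eigenfunction of the safest backup policy is a stochastic control barrier function with the smallest possible decay rate $\gamma^*$. A safety filter uses it at a larger rate $\gamma^*+\eps$ to leave some freedom to a reference controller. This paper asks how much freedom the margin $\eps$ can buy. We consider control-affine diffusions with nondegenerate, input-independent noise on a bounded safe set, and an unsaturated reference policy. Freedom is measured by the long-run fraction of time, conditional on survival, during which the reference input is applied unchanged. Under two nondegeneracy conditions on the safest policy, we find the exact asymptotics as $\eps\to0$ of this fraction for the eigenfunction's quadratic program, $\Peig$, and of its supremum $\Popt$ over all causal controllers meeting the same decay rate. With $m$ inputs and regular switching, they obey the system-independent law $\Popt^{m+1}\sim(1+1/m)^m\Peig$. The optimum is asymptotically attained by the same quadratic program with the eigenfunction of a less safe policy. It is also attained by an adaptive filter that keeps the safest eigenfunction and its probability bound, and does not know the reference policy.
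\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{A}{safety} filter has to keep a system safe while interfering as little as possible with a reference controller. For deterministic systems, a least restrictive filter acts only at the boundary of the largest controlled invariant set. Under nondegenerate noise, no bounded set is invariant. The safety probability decays exponentially under every controller, and any freedom given to the reference is paid for by faster decay.

Jang, Mballo, Tomlin, and Kim \cite{jang} give a spectral treatment of the safety side of this trade-off. For a backup policy $\pi$, the dominant eigenfunction $\psi^\pi$ of the killed semigroup is a stochastic control barrier function (SCBF) for every decay rate $\gamma\ge\gamma^\pi$, where $\gamma^\pi$ is the true decay rate under $\pi$. Their power-policy iteration seeks the policy with the smallest $\gamma^\pi$. The resulting eigenfunction is then placed in a quadratic program, the SCBF-QP, with a rate $\gamma$ strictly above $\gamma^\pi$.

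The barrier is thus optimized for one rate and used at another. The QP makes the smallest correction compatible with that barrier, but this does not imply that the difference between the two rates is well spent.

\subsection{Summary of Contributions}

Let $(\gamma^*,\psi)$ be the dominant eigenpair of the safest policy. We study the following question.
\begin{quote}
If the safety probability may decay at rate $\gamma^*+\eps$, for what fraction of the time can the reference input be left unchanged, and how close does the SCBF-QP with barrier $\psi$ come to this limit?
\end{quote}
We answer it to leading order as $\eps\to0$, with time fractions taken in the long run and conditional on survival. The system is control-affine with nondegenerate, input-independent noise, and the reference policy is Lipschitz and unsaturated (Assumption~\ref{as:1}). We also require that the safest input be unique almost everywhere, and that the states where the reference is nearly safest not concentrate at the boundary (Assumption~\ref{as:2}).

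Theorem~\ref{thm:main} determines the fraction $\Peig(\eps)$ achieved by the QP and the supremum $\Popt(\eps)$ over all causal controllers, including randomized and history-dependent ones. If there are $m$ inputs and the switching of the safest policy is regular, all system-dependent constants cancel between the two, and Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:law}
\Popt(\eps)^{m+1}\sim\Big(1+\frac1m\Big)^m\Peig(\eps).
\end{equation}
For one input, this reads $\Popt\sim\sqrt{2\Peig}$. The QP therefore loses an unbounded factor.

The loss can be removed in two ways. One can keep the QP and use the eigenfunction of a less safe policy, chosen according to the reference (Theorem~\ref{thm:main}). Alternatively, one can keep $\psi$ and enforce the barrier inequality on time average with an adaptive threshold. This filter has the same probability bound as the QP at every horizon, and it is asymptotically optimal without knowing the reference policy (Theorem~\ref{thm:adaptive}).

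Finally, the gap persists in the QP's own objective. For one input, a smooth safe set, and transversal switching, the barrier $\psi$ reduces the mean-square correction by only $O(\eps\log(1/\eps))$ relative to the safest policy. Another SCBF with the same rate reduces it by at least a constant times $\sqrt\eps$ (Theorem~\ref{thm:ms}).

\subsection{Related Work}

\subsubsection{Barrier-Based Filters}
QP filters go back to \cite{ames}, and the martingale bound behind SCBFs to \cite{kushner}. Recent converse theorems \cite{xue} concern the existence of stochastic barrier certificates, not their permissiveness. Work on invasiveness includes pointwise comparisons between filters \cite{gessow}, restrictiveness guarantees for sampling-based filters \cite{park}, and learning an intervention cost-to-go \cite{autenrieb}. To our knowledge, the optimal intervention frequency at a prescribed decay rate has not been determined before.

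\subsubsection{Probabilistic Shields and Risk Budgets}
The closest work on permissiveness is that of Heck et al.\ \cite{heck}. They show that a shield for a Markov decision process cannot in general be safe and also admit every safe policy, and they study shields that track the risk incurred so far. Risk budgets also appear in \cite{hamel,budget}. Our results are quantitative, with matching upper and lower bounds. Our adaptive filter combines two existing ideas: intervening when a safety advantage exceeds a threshold \cite{wagener}, and updating a threshold by the unspent budget \cite{neely,balseiro}. What is new is its asymptotic optimality among all controllers with the given decay rate.

\subsubsection{Exit Rates and Conditioned Processes}
The optimal exit rate is the principal eigenvalue of a Bellman operator \cite{biswas,arapostathis}. Time averages conditional on survival are described by quasi-ergodic theorems \cite{breyer}, and conditioned costs are optimized in \cite{achdou}. That deviations near a switching surface are cheap is familiar from bang-bang control \cite{deckelnick} and from the action-gap phenomenon \cite{farahmand}. This mechanism underlies the exponent in \eqref{eq:law}. Lemmas~\ref{lem:linear}, \ref{lem:bellman}, and \ref{lem:moment} and Corollary~\ref{cor:qe} are standard in substance. We prove them because we need versions that are uniform over controls on nonsmooth domains.

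\subsection{Notation}

We write $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$, $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. A finite exponent $p>\max(n,2)$ is fixed, where $n$ is the state dimension. The Lebesgue measure of $E$ is $|E|$, and $\mu(c)=\int c\,d\mu$. The relation $A\sim B$ means $A/B\to1$. Constants $C$ depend only on the system and the reference policy. The elliptic estimates quoted from \cite{gt} are elementary when $n=1$.

\section{Problem Formulation}

\subsection{Dynamics and Safety Filters}

Consider the system
\begin{equation}\label{eq:sde}
dX_t=\big(f(X_t)+g(X_t)u_t\big)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\R^n,\quad u_t\in U\subset\R^m,
\end{equation}
and let $\tau$ be its first exit time from the safe domain $\Omega$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
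The set $\Omega$ is a bounded, connected domain satisfying the uniform exterior cone condition. The functions $f,g,\sigma$ are bounded and Lipschitz, and $\Sigma\coloneqq\sigma\sigma^\top$ is uniformly positive definite. The set $U$ is compact and convex, and the reference policy $\piref:\overline\Omega\to\operatorname{Int}U$ is Lipschitz.
\end{assumption}

A \emph{control} $u$ is a progressively measurable $U$-valued process together with a weak solution of \eqref{eq:sde}. It may use the whole past and additional randomness, so the output of any causal filter is a control. A \emph{policy} is a Borel map $\pi:\Omega\to U$. Its closed loop is well posed by Girsanov's theorem. The safety probability is $Z^u(t,x)\coloneqq\mathbb P[\tau>t\mid X_0=x]$, and the generator is
\[
\A^uh\coloneqq\nabla h\cdot(f+gu)+\tfrac12\operatorname{Tr}(\Sigma\nabla^2h).
\]
The process spends zero time in Lebesgue null sets, and It\^o's formula holds for $h\in W^{2,p}_{\mathrm{loc}}(\Omega)$ \cite[Ch.~2]{krylov}.

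We use the barrier bound in the following form. Let $h\in C_0(\Omega)\cap W^{2,p}_{\mathrm{loc}}(\Omega)$ be positive in $\Omega$ with $\|h\|=1$. Suppose that, before $\tau$, we have $\A^{u_t}h(X_t)\ge-\xi_th(X_t)$ for a process $\xi\ge0$ with $\int_0^t\xi_s\,ds\le\gamma t$. Then $h(X_{t\wedge\tau})\exp\int_0^{t\wedge\tau}\xi_s\,ds$ is a local submartingale that is bounded on bounded time intervals. Taking expectations gives
\begin{equation}\label{eq:bound}
Z^u(t,x)\ge h(x)e^{-\gamma t},\qquad t\ge0.
\end{equation}
For $h\in C^2(\Omega)$, the SCBF-QP enforces this with $\xi\equiv\gamma$. When it is feasible everywhere, it defines the policy
\begin{equation}\label{eq:qp}
Q[h,\gamma](x)\coloneqq\arg\min\big\{|u-\piref(x)|^2:\ u\in U,\ \A^uh(x)+\gamma h(x)\ge0\big\}.
\end{equation}

\subsection{The Pass-Through Fraction}

Fix an initial state $x_0\in\Omega$. For a control $u$ and a bounded process $\xi$, let
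\[
\Gamma(u)\coloneqq\limsup_{T\to\infty}-\frac1T\log Z^u(T,x_0),\qquad
\langle\xi\rangle_T\coloneqq\E\Big[\frac1T\int_0^T\xi_t\,dt\ \Big|\ \tau>T\Big].
\]
Thus $\Gamma(u)$ is the decay rate, and $\langle\xi\rangle_T$ is the time average along surviving trajectories.

\begin{definition}[Pass-Through Fraction]
Let $y_t\coloneqq1_{\{u_t=\piref(X_t)\}}$. The upper and lower pass-through fractions of $u$ are $\overline P(u)\coloneqq\limsup_{T\to\infty}\langle y\rangle_T$ and $\underline P(u)\coloneqq\liminf_{T\to\infty}\langle y\rangle_T$. We write $P(u)$ when they agree.
\end{definition}

\section{The Safest Eigenpair and Its Perturbations}

This section expresses conditional time averages through dominant eigenvalues, and studies those eigenvalues near the safest policy.

\subsection{Dominant Eigenpairs with a Potential}

Let $\pi$ be a policy and let $c:\Omega\to[-1,1]$ be Borel. Since $\Sigma$ is Lipschitz,
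\[
\A^\pi+c=\tfrac12\operatorname{div}(\Sigma\nabla\,\cdot\,)+b^\pi\cdot\nabla+c,\qquad b^\pi\coloneqq f+g\pi-\tfrac12\operatorname{div}\Sigma,
\]
with $b^\pi$ bounded uniformly in $\pi$. By \cite[Proposition~2.4, Theorem~4.1]{aeg}, this operator and its adjoint have a common simple real Dirichlet eigenvalue $-\lambda(\pi,c)$, with eigenfunctions $\psi^{\pi,c},\varphi^{\pi,c}\in H^1_0(\Omega)\cap C_0(\Omega)$ that are positive in $\Omega$. We normalize both to have supremum one. Pairing with them shows that there are no other nonnegative eigenfunctions, up to scale. Interior regularity gives $\psi^{\pi,c}\in W^{2,p}_{\mathrm{loc}}(\Omega)$.

For $c=0$ we write $\gamma^\pi,\psi^\pi,\varphi^\pi$, and we let $\mu^\pi$ be the probability measure with density proportional to $\psi^\pi\varphi^\pi$. The maximum principle gives $\gamma^\pi>0$. For Lipschitz $\pi$, the function $\psi^\pi$ is the $C^2$ SCBF of \cite[Theorem~7]{jang}.

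\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item For two pairs $(\pi,c)$ and $(\pi',c')$, with $h=\psi^{\pi,c}$ and $\varphi'=\varphi^{\pi',c'}$,
\begin{equation}\label{eq:identity}
\big(\lambda(\pi',c')-\lambda(\pi,c)\big)\int h\varphi'\,dx=\int\big[(\pi-\pi')\cdot g^\top\nabla h+(c-c')h\big]\varphi'\,dx.
\end{equation}
\item If $(\pi_k,c_k)\to(\pi,c)$ weakly$^*$ in $L^\infty$, then the eigenvalues converge, and both eigenfunctions converge uniformly on $\Omega$, to those of $(\pi,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, test the weak equation of $h$ with $\varphi'$, test that of $\varphi'$ with $h$, and subtract.

For the second, write $\lambda_k,\psi_k,\varphi_k$ for the eigendata. Testing the equation of $\psi_k$ with $\psi_k$ gives $\lambda_k\ge-C$. Testing it with $\zeta^2/\psi_k$ for a fixed nonzero $\zeta\in C_c^\infty(\Omega)$, and using Young's inequality, gives $\lambda_k\int\zeta^2\le C\int(|\nabla\zeta|^2+\zeta^2)$. So $\lambda_k$ is bounded.

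Consequently, $\psi_k$ and $\varphi_k$ are bounded in $H_0^1(\Omega)$ and in some $C^\alpha(\overline\Omega)$ \cite[Theorem~8.29]{gt}, and $\psi_k$ is bounded in $W^{2,p}_{\mathrm{loc}}(\Omega)$ \cite[Theorem~9.11]{gt}. Every subsequence therefore has a further one along which $\lambda_k$ converges, $\psi_k$ and $\varphi_k$ converge uniformly and weakly in $H^1_0$, and $\nabla\psi_k$ converges locally uniformly. In the weak equations with compactly supported test functions, $\pi_k$ and $c_k$ multiply only uniformly convergent factors. The limits are thus nonnegative eigenfunctions for $(\pi,c)$ with supremum one, which identifies them.
\end{proof}

Since $U$ is compact and convex, the pairs $(\pi,c)$ form a weakly$^*$ sequentially compact set. Hence the numbers $\lambda(\pi,c)$ are uniformly bounded, the functions $\psi^{\pi,c}$ have a common positive lower bound on each compact subset of $\Omega$, and the minimum
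\[
\Lambda(c)\coloneqq\min_\pi\lambda(\pi,c)
\]
is attained.

\subsection{The Safest Policy and the Excess Hazard}

\begin{lemma}\label{lem:bellman}
If $\pi$ attains $\Lambda(c)$, then $h=\psi^{\pi,c}$ satisfies $\max_{u\in U}\A^uh+(c+\Lambda(c))h=0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\pi'(x)$ be a Borel maximizer of $u\cdot g^\top\nabla h(x)$ over $U$. In \eqref{eq:identity} with $c'=c$, the left side is nonnegative and the integrand on the right is nonpositive. So the integrand vanishes almost everywhere, and $\pi$ is a maximizer too.
\end{proof}

Let $\gamma^*\coloneqq\Lambda(0)$, and let $\psi$ be the eigenfunction of a minimizer. The term $\max_uu\cdot g^\top\nabla\psi$ is locally H\"older continuous, so $\psi\in C^2(\Omega)$ \cite[Theorem~9.19]{gt}. Define the \emph{switching function} and the \emph{excess hazard} by
\[
s(x)\coloneqq\frac{g(x)^\top\nabla\psi(x)}{\psi(x)},\qquad a(x,u)\coloneqq\max_{v\in U}\,(v-u)\cdot s(x)\ge0 .
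\]
Then
\begin{equation}\label{eq:hazard}
\A^u\psi(x)=-\big(\gamma^*+a(x,u)\big)\psi(x).
\end{equation}
Fix a policy $\pi^*$ with $a(x,\pi^*(x))=0$ for all $x$, and write $\varphi=\varphi^{\pi^*}$ and $\mu=\mu^{\pi^*}$. Unlike the backup policies of \cite{jang}, $\pi^*$ is usually discontinuous, but \eqref{eq:bound} and \eqref{eq:qp} still apply to $\psi$. Identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:gap}
\lambda(\pi,c)-\gamma^*=\frac{\int\big(a(x,\pi(x))-c(x)\big)\psi\varphi^{\pi,c}\,dx}{\int\psi\varphi^{\pi,c}\,dx}.
\end{equation}
In particular, $\gamma^\pi=\gamma^*$ if and only if $a(x,\pi(x))=0$ almost everywhere, so $\psi$ does not depend on the minimizer.

The reference enters through its excess hazard and the distribution of that quantity under $\mu$:
\[
a_0(x)\coloneqq a(x,\piref(x)),\qquad F(r)\coloneqq\mu(\{a_0\le r\}).
\]

\begin{assumption}\label{as:2}
(a) For almost every $x$, the point $\pi^*(x)$ is the only zero of $a(x,\cdot)$ in $U$. (b) There is $C_0$ such that $|\{a_0\le r\}|\le C_0F(r)$ for all sufficiently small $r>0$.
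\end{assumption}

The density of $\mu$ is continuous and vanishes only on $\partial\Omega$, so (b) says that the sets $\{a_0\le r\}$ do not concentrate at the boundary. Sufficient conditions are given in Section~\ref{sec:law}.

Since $\piref$ stays in a compact subset of $\operatorname{Int}U$, we have $C^{-1}|s|\le a_0\le C|s|$. By (a), $a_0>0$ almost everywhere. Also, $a_0$ is continuous and vanishes where $\psi$ is maximal, so $F(r)>0$ for every $r>0$. We will use the potentials
\[
c_r\coloneqq(1-a_0/r)^+=\frac1r\int_0^r1_{\{a_0\le\rho\}}\,d\rho .
\]
They satisfy $\|c_r\|_1\to0$ as $r\to0$, and (b) gives $\|c_r\|_1\le C_0\mu(c_r)$ for small $r$.

\begin{lemma}[Stability]\label{lem:stable}
Let Assumption~\ref{as:2} hold.
\begin{enumerate}
\item As $\eps\to0$, the density of $\mu^\pi$ converges to that of $\mu$ in the supremum norm, uniformly over policies with $\gamma^\pi\le\gamma^*+\eps$.
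\item For every $\delta>0$ there is $\bar r>0$ such that, for $0<r\le\bar r$,
\[
\Lambda(c_r)\ge\gamma^*-(1+\delta)\mu(c_r),\qquad\Lambda(-c_r)\ge\gamma^*+(1-\delta)\mu(c_r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any sequence of pairs $(\pi,c)$ with $\|c\|_1\to0$ and $\limsup\lambda(\pi,c)\le\gamma^*$. By Lemma~\ref{lem:linear}, each weak$^*$ limit point of the policies has rate $\gamma^*$. It therefore equals $\pi^*$ almost everywhere, by Assumption~\ref{as:2}(a). Hence $\psi^{\pi,c}\to\psi$ and $\varphi^{\pi,c}\to\varphi$ uniformly. Taking $c=0$ proves the first claim.

Now let $c=\pm c_r$ with $r\to0$, and let $\pi$ attain $\Lambda(c)$. Since $\Lambda(c)\le\lambda(\pi^*,c)\to\gamma^*$, the preceding paragraph applies. Dropping the nonnegative term $a$ from \eqref{eq:gap} gives $\Lambda(c)\ge\gamma^*-\mu(c)-o(1)\|c_r\|_1$. The error is $o(\mu(c_r))$.
\end{proof}

\subsection{Time Averages Along Surviving Trajectories}

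\begin{lemma}\label{lem:moment}
There is $C_1\ge1$ with the following property. Let $(h,\lambda)=(\psi^{\pi,c},\lambda(\pi,c))$ for any pair $(\pi,c)$. Let $u$ be any control from any initial state, and let $\xi$ be progressively measurable with $|\xi|\le1$. Suppose that $\A^{u_t}h(X_t)+(\xi_t+\lambda)h(X_t)\le0$ for almost every $t<\tau$. Then
\begin{equation}\label{eq:moment}
\E\big[e^{\int_0^T\xi_t\,dt}1_{\{\tau>T\}}\big]\le C_1e^{-\lambda T},\qquad T\ge0 .
\end{equation}
For the initial state $x_0$, it follows that
\begin{equation}\label{eq:average}
\limsup_{T\to\infty}\langle\xi\rangle_T\le\Gamma(u)-\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $D_T=\exp(\lambda T+\int_0^T\xi_t\,dt)1_{\{\tau>T\}}$. It\^o's formula and Fatou's lemma give $\E[D_Th(X_T)]\le1$. We have to remove the factor $h(X_T)$.

By Girsanov's theorem on $[T,T+1]$ and the Cauchy--Schwarz inequality, on the event $\{\tau>T\}$,
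\[
\mathbb P[\tau>T+1\mid\mathcal F_T]\le C\,Z^{\piref}(1,X_T)^{1/2}.
\]
The function $Z^{\piref}(1,\cdot)$ belongs to $C_0(\Omega)$ \cite[Lemma~3]{jang}, and $h$ has a uniform positive lower bound on compact sets. So for each $\theta>0$, the right side is at most $\theta+C_\theta h(X_T)$, with $C_\theta$ independent of $(\pi,c)$. Therefore
\[
\E D_{T+1}\le e^{1+|\lambda|}\big(\theta\,\E D_T+C_\theta\big).
\]
Choose $\theta$ so that $\theta e^{1+|\lambda|}\le1/2$ for all pairs. Since $D_T\le e^{1+|\lambda|}$ for $T\le1$, iteration gives \eqref{eq:moment}. By Jensen's inequality under the conditional law, $T\langle\xi\rangle_T\le\log C_1-\lambda T-\log Z^u(T,x_0)$, which gives \eqref{eq:average}.
\end{proof}

Taking $h=\psi$ and $\xi=0$ shows that $\Gamma(u)\ge\gamma^*$ for every control. For policies, we recover the quasi-ergodic theorem.

\begin{corollary}\label{cor:qe}
For every policy $\pi$, we have $\Gamma(\pi)=\gamma^\pi$, and $\langle c(X)\rangle_T\to\mu^\pi(c)$ for every bounded Borel $c$. In particular, $P(\pi)=\mu^\pi(\{\pi=\piref\})$.
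\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:bound} and \eqref{eq:moment} with $h=\psi^\pi$. Let $|c|\le1$ and $0<\theta\le1$. Applying \eqref{eq:average} to the pair $(\pi,\theta c)$ and then \eqref{eq:identity}, we get
\[
\limsup_{T\to\infty}\langle c(X)\rangle_T\le\frac{\gamma^\pi-\lambda(\pi,\theta c)}\theta=\frac{\int c\,\psi^\pi\varphi^{\pi,\theta c}\,dx}{\int\psi^\pi\varphi^{\pi,\theta c}\,dx}.
\]
Let $\theta\to0$, and repeat the argument with $-c$.
\end{proof}

\section{The Optimal Pass-Through Fraction}

From now on $\gamma=\gamma^*+\eps$. We compare
\[
\Peig(\eps)\coloneqq P\big(Q[\psi,\gamma]\big)\qquad\text{and}\qquad\Popt(\eps)\coloneqq\sup\{\overline P(u):\Gamma(u)\le\gamma\},
\]
where the supremum runs over all controls. By \eqref{eq:hazard}, the constraint in $Q[\psi,\gamma]$ is $a(x,u)\le\eps$. The QP thus caps the excess hazard at every instant, although \eqref{eq:gap} shows that the decay rate depends only on an average of it.

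\subsection{A Static Allocation Problem}

Suppose for the moment that the state had law $\mu$ regardless of the filter. We would then pass the reference where $a_0$ is smallest, until the average excess hazard reaches $\eps$. This is a Neyman--Pearson problem, whose value is
\begin{equation}\label{eq:Phi}
\Phi(\eps)\coloneqq\inf_{r>0}\Big(\frac\eps r+\mu(c_r)\Big)=\inf_{r>0}\frac1r\Big(\eps+\int_0^rF(\rho)\,d\rho\Big).
\end{equation}
Clearly $\Phi$ is nondecreasing, and $\Phi(\theta\eps)\ge\theta\Phi(\eps)$ for $0<\theta\le1$.

\begin{lemma}\label{lem:static}
Let Assumption~\ref{as:2} hold. Every Borel $w:\Omega\to[0,1]$ with $\mu(wa_0)\le\eps$ satisfies $\mu(w)\le\Phi(\eps)$. For small $\eps$, there are $r_\eps>0$ and $\vartheta\in[0,1]$ such that $w_\eps=1_{\{a_0<r_\eps\}}+\vartheta1_{\{a_0=r_\eps\}}$ satisfies
\[
\mu(w_\eps a_0)=\eps,\qquad\mu(w_\eps)=\frac\eps{r_\eps}+\mu(c_{r_\eps})=\Phi(\eps).
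\]
As $\eps\to0$, we have $r_\eps\to0$, $\Phi(\eps)\to0$, and $\eps=o(\Phi(\eps))$.
\end{lemma}

\begin{proof}
The first claim follows by integrating $w\le c_r+wa_0/r$. The function $G(r)=\mu(a_01_{\{a_0\le r\}})$ is nondecreasing and right-continuous, with $0<G(r)\le r$ for $r>0$. So $r_\eps=\inf\{r:G(r)\ge\eps\}$ is positive and tends to zero, and some $\vartheta$ gives $\mu(w_\eps a_0)=\eps$. For $w=w_\eps$ and $r=r_\eps$, the pointwise inequality is an equality, which proves the displayed identities. Finally, $\eps/r_\eps\le\Phi(\eps)\le F(r_\eps)\to0$.
\end{proof}

\subsection{Sharp Asymptotics}

An actual filter changes the law of the state. A filter with memory can also influence which trajectories survive, and thereby bias the conditional average. The next theorem shows that neither effect helps at leading order.

\begin{theorem}[Pass-Through Asymptotics]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold as $\eps\to0$.
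\begin{enumerate}
\item $\Peig(\eps)\sim F(\eps)$.
\item $\Popt(\eps)\sim\Phi(\eps)$.
\item There are Lipschitz policies $\pi_\eps$, depending on $\piref$, such that $\gamma^{\pi_\eps}\le\gamma$ and $P(Q[\psi^{\pi_\eps},\gamma])\sim\Phi(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The policy $Q[\psi,\gamma]$ has rate at most $\gamma$ by \eqref{eq:bound}, and it equals $\piref$ exactly on $\{a_0\le\eps\}$. By Corollary~\ref{cor:qe} and Lemma~\ref{lem:stable},
\[
\Peig(\eps)=F(\eps)+o(1)\,|\{a_0\le\eps\}|.
\]
Assumption~\ref{as:2}(b) gives the first claim.

Next we bound $\Popt$ from above. Fix $\delta\in(0,1)$, and take $\eps$ so small that $r=r_\eps\le\min(\bar r,1)$. Let $u$ be a control with $\Gamma(u)\le\gamma$, and put $\xi_t=\min\{a(X_t,u_t),1\}$. If $y_t=1$, then $a(X_t,u_t)=a_0(X_t)$. Hence, in all cases,
\[
y_t\le c_r(X_t)+\xi_t/r .
\]
We apply \eqref{eq:average} twice. With $h=\psi$, equation \eqref{eq:hazard} gives $\limsup_T\langle\xi\rangle_T\le\eps$. With the eigenfunction of Lemma~\ref{lem:bellman} for the potential $c_r$, Lemma~\ref{lem:stable} gives
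\[
\limsup_{T\to\infty}\langle c_r(X)\rangle_T\le\gamma-\Lambda(c_r)\le\eps+(1+\delta)\mu(c_r).
\]
Therefore $\overline P(u)\le(1+\delta)\Phi(\eps)+\eps$. Since $\eps=o(\Phi(\eps))$ and $\delta$ is arbitrary, $\limsup_{\eps\to0}\Popt(\eps)/\Phi(\eps)\le1$.

It remains to construct $\pi_\eps$ with a matching lower bound. Fix $\delta\in(0,1)$, let $w=w_{(1-\delta)\eps}$, and let $K\subset\Omega$ be the compact set where the density of $\mu$ is at least $\delta/C_0$. By monotone convergence, Assumption~\ref{as:2}(b) also holds for the sets $\{a_0<r\}$. Thus $\|w\|_1\le C_0\mu(w)$, and $\mu(w1_K)\ge(1-\delta)\mu(w)$. The measure $\mu$ is nonatomic and inner regular, and $w$ is fractional only on one level set of $a_0$. Hence there is a compact set $E\subset K\cap\{a_0\le r_{(1-\delta)\eps}\}$ with
\[
\mu(a_01_E)\le(1-\delta)\eps,\qquad\mu(E)\ge(1-\delta)^3\Phi(\eps).
\]
Let $\pi_E$ equal $\piref$ on $E$ and $\pi^*$ elsewhere. Since $|E|\to0$, Lemma~\ref{lem:linear} gives $\varphi^{\pi_E}\to\varphi$ uniformly, so their ratio tends to one uniformly on $K$. By \eqref{eq:gap}, for small $\eps$,
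\[
\gamma^{\pi_E}-\gamma^*=(1+o(1))\,\mu(a_01_E)<\eps .
\]

To make the policy Lipschitz, extend $\pi^*$ outside $\Omega$ by a constant in $U$, and let $\pi^*_k$ be its mollification at scale $1/k$. Set
\begin{equation}\label{eq:smooth}
\pi_k=\chi_k\piref+(1-\chi_k)\pi_k^*,\qquad\chi_k=\big(1-k\operatorname{dist}(\cdot,E)\big)^+ .
\end{equation}
These Lipschitz policies equal $\piref$ on $E$ and converge to $\pi_E$ almost everywhere. By Lemma~\ref{lem:linear}, one of them, which we call $\pi_\eps$, has $\gamma^{\pi_\eps}<\gamma$.

The input $\pi_\eps(x)$ is feasible for the QP with barrier $\psi^{\pi_\eps}$. Therefore $\hat\pi=Q[\psi^{\pi_\eps},\gamma]$ equals $\piref$ on $E$, and $\gamma^{\hat\pi}\le\gamma$ by \eqref{eq:bound}. Since $E\subset K$, Lemma~\ref{lem:stable} yields
\[
P(\hat\pi)\ge\mu^{\hat\pi}(E)\ge(1-o(1))(1-\delta)^3\Phi(\eps).
\]
Letting $\delta\to0$ sufficiently slowly with $\eps$ proves the second and third claims.
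\end{proof}

The barriers $\psi^{\pi_\eps}$ belong to the class of \cite{jang} and can be computed by fixed-policy power iteration. The theorem also implies that a vanishing share of the margin suffices to match the QP.

\begin{corollary}
Under Assumptions~\ref{as:1} and~\ref{as:2}, as $\eps\to0$, we have $\Peig(\eps)\to0$ and $\Popt\big(\eps\Peig(\eps)\big)\ge(1-o(1))\Peig(\eps)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:static} with $w=1_{\{a_0\le\eps\}}$ gives $\Phi(\eps F(\eps))\ge F(\eps)$. Now use Theorem~\ref{thm:main} and the two properties of $\Phi$ stated after \eqref{eq:Phi}.
\end{proof}

\subsection{A System-Independent Law}\label{sec:law}

\begin{definition}[Regular Switching]
Switching is \emph{regular} if $g\in C^1$, Assumption~\ref{as:2}(a) holds, the Jacobian $Ds$ has rank $m$ on $\mathcal S\coloneqq\{x\in\Omega:s(x)=0\}$, and $|\{|s|\le r\}|=O(r^m)$ as $r\to0$.
\end{definition}

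This is a transversality condition. If $\partial\Omega$ is of class $C^{2,\alpha}$, then $\psi\in C^2(\overline\Omega)$ \cite[Theorems~9.15 and~6.14]{gt}. The last two requirements then hold whenever the Jacobian of $g^\top\nabla\psi$ has rank $m$ at its zeros in $\overline\Omega$, because $|g^\top\nabla\psi|\le|s|$. If $m=1$ or $U$ is strictly convex, Assumption~\ref{as:2}(a) follows from $|\mathcal S|=0$.

In particular, switching is regular for every scalar system ($n=m=1$) with $g\in C^1$ nowhere zero. Indeed, $\psi''=-2\gamma^*\psi/\Sigma<0$ at each interior critical point, and $\psi'\ne0$ at the endpoints by Hopf's lemma.

\begin{theorem}[Power Law]\label{thm:law}
Let Assumption~\ref{as:1} hold, and let switching be regular. Then Assumption~\ref{as:2} holds, and there is $\kappa\in(0,\infty)$ such that, as $\eps\to0$,
\[
\Peig(\eps)\sim\kappa\eps^m,\qquad\Popt(\eps)\sim\big[(1+1/m)^m\kappa\eps^m\big]^{1/(m+1)} .
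\]
In particular, \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
Write $a_0(x)=H(x,s(x))$, where $H(x,z)=\max_{v\in U}(v-\piref(x))\cdot z$. The function $H$ is continuous. In $z$, it is convex, positively homogeneous, and comparable to $|z|$.

Near a point of $\mathcal S$, use $s$ as the first $m$ coordinates and substitute $s=rz$. A partition of unity and dominated convergence give, for $\chi\in C_c(\Omega)$,
\begin{equation}\label{eq:coarea}
\lim_{r\to0}\frac1{r^m}\int_{\{a_0\le r\}}\chi\,dx=\int_{\mathcal S}\chi(x)\,\frac{|\{z\in\R^m:H(x,z)\le1\}|}{\sqrt{\det(Ds\,Ds^\top)}}\,d\mathcal H^{n-m}(x),
\end{equation}
where $\mathcal H^{n-m}$ is Hausdorff measure. Since $|\{a_0\le r\}|=O(r^m)$, the measure on the right is finite, and \eqref{eq:coarea} extends to $\chi\in C_0(\Omega)$ by uniform approximation.

Taking $\chi$ to be the density of $\mu$ gives $F(r)/r^m\to\kappa<\infty$. We have $\kappa>0$ because the manifold $\mathcal S$ contains every maximizer of $\psi$. Assumption~\ref{as:2}(b) follows. Since $r_\eps\to0$,
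\[
\Phi(\eps)\sim\min_{r>0}\Big(\frac\eps r+\frac{\kappa r^m}{m+1}\Big).
\]
The minimum is attained where $\kappa r^{m+1}=(1+1/m)\eps$, and its value is $\kappa r^m$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{An Adaptive-Threshold Filter}

The barrier in Theorem~\ref{thm:main} is designed for a known reference policy. Algorithm~\ref{alg} instead uses only $\psi$ and the inputs $u^{\mathrm{ref}}_t$ proposed along the trajectory. It passes a proposed input when its excess hazard is below a threshold, and otherwise applies the safest input, which spends none of the margin. The unspent margin raises the threshold.

\begin{algorithm}[ht]
\caption{Adaptive-Threshold Filter}\label{alg}
\begin{algorithmic}[1]
\Require Margin $\eps>0$, window length $L>0$, step size $\eta\in(0,1/2]$
\State $\rho_0\leftarrow\eps$
\For{$j=0,1,2,\dots$}
\State On $I_j=[jL,(j+1)L)$, apply $u_t=u_t^{\mathrm{ref}}$ if $a(X_t,u^{\mathrm{ref}}_t)\le\rho_j$, and $u_t=\pi^*(X_t)$ otherwise.
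\State $S_j\leftarrow\frac1L\int_{I_j}a(X_t,u_t)\,dt$
\State $\rho_{j+1}\leftarrow\rho_j+\eta(\eps-S_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality Without Knowing the Reference]\label{thm:adaptive}
Let Assumption~\ref{as:1} hold, and let $u$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item For every progressively measurable $U$-valued signal $u^{\mathrm{ref}}$, we have $Z^u(t,x)\ge\psi(x)e^{-\gamma t}$ for all $t\ge0$ and $x\in\Omega$. Every input that the QP with barrier $\psi$ and rate $\gamma$ would pass at the current state is passed.
\item Let Assumption~\ref{as:2} hold and $u_t^{\mathrm{ref}}=\piref(X_t)$. Suppose that $\eta\to0$ and $L\Phi(\eps)\to\infty$ as $\eps\to0$, which holds for the reference-independent choice $\eta=\eps$, $L=1/\eps$. Then $\underline P(u)\sim\Popt(\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $0\le S_j\le\rho_j$, we have $\rho_{j+1}-\eps\ge(1-\eta)(\rho_j-\eps)$. By induction,
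\begin{equation}\label{eq:rho}
\eps\le\rho_j\le\eps(1+\eta j).
\end{equation}
In particular, inputs with $a\le\eps$ are passed. Summing the updates gives, for $t\in I_j$ with $t<\tau$,
\[
\eps t-\int_0^ta(X_s,u_s)\,ds\ge\frac L\eta(\rho_j-\eps)-L(\rho_j-\eps)\ge0 .
\]
The first claim now follows from \eqref{eq:hazard} and \eqref{eq:bound} with $\xi_t=\gamma^*+a(X_t,u_t)$.

For the second claim, it suffices by Theorem~\ref{thm:main} to show that $\underline P(u)\ge(1-o(1))\Phi(\eps)$. Fix $\delta\in(0,1)$ and take $\bar r$ from Lemma~\ref{lem:stable}. Let $\eps$ be so small that $2\eta\le\delta$ and $\Phi(\eps)\le\mu(c_{\bar r})$. Put $c^{(j)}=c_{\min(\rho_j,\bar r)}$ and $N=\lfloor T/L\rfloor$, and define
\[
Y_N=\sum_{j<N}\Big[(1-\delta)L\,\mu(c^{(j)})-\int_{I_j}c^{(j)}(X_t)\,dt\Big].
\]

We first derive a pathwise bound on $\{\tau>T\}$. On $I_j$, the threshold rule gives $y_t\ge c_{\rho_j}(X_t)+a(X_t,u_t)/\rho_j$. Since $c_{\rho_j}\ge c^{(j)}$,
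\begin{equation}\label{eq:path}
\int_0^Ty_t\,dt\ge L\sum_{j<N}\Big[(1-\delta)\mu(c^{(j)})+\frac{S_j}{\rho_j}\Big]-Y_N .
\end{equation}
Let $z_j=(\eps-S_j)/\rho_j\in[-1,1]$, so that $\rho_{j+1}=\rho_j(1+\eta z_j)$. We have $\log(1+\eta z_j)\ge\eta z_j-\eta^2z_j^2$ and $z_j^2\le(\eps+S_j)/\rho_j$. Summing and using \eqref{eq:rho} gives
\[
\frac1\eta\log(1+\eta N)\ge(1-\eta)\sum_{j<N}\frac\eps{\rho_j}-(1+\eta)\sum_{j<N}\frac{S_j}{\rho_j}.
\]
Moreover, $\mu(c^{(j)})+\eps/\rho_j\ge\Phi(\eps)$ whatever the value of $\rho_j$. This follows from \eqref{eq:Phi} if $\rho_j\le\bar r$, and from the choice of $\eps$ otherwise. Since $(1-\eta)/(1+\eta)\ge1-\delta$, inequality \eqref{eq:path} yields
\begin{equation}\label{eq:path2}
\int_0^Ty_t\,dt\ge(1-\delta)NL\,\Phi(\eps)-\frac L\eta\log(1+\eta N)-Y_N .
\end{equation}

It remains to bound $Y_N$ under the conditional law. Given $\mathcal F_{jL}$, the threshold is fixed, and the process on $I_j$ follows a policy from $X_{jL}$. Apply \eqref{eq:moment} with the eigenfunction of Lemma~\ref{lem:bellman} for the potential $-c^{(j)}$, and then Lemma~\ref{lem:stable}. On $\{\tau>jL\}$, this gives
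\[
\E\big[e^{Y_{j+1}-Y_j}1_{\{\tau>(j+1)L\}}\,\big|\,\mathcal F_{jL}\big]\le C_1e^{-\gamma^*L}.
\]
Hence $\E[e^{Y_N}1_{\{\tau>T\}}]\le C_1^Ne^{-\gamma^*NL}$. Jensen's inequality and the first claim imply
\[
\limsup_{T\to\infty}\frac1T\E[Y_N\mid\tau>T]\le\eps+\frac{\log C_1}L .
\]
With \eqref{eq:path2}, we obtain $\underline P(u)\ge(1-\delta)\Phi(\eps)-\eps-L^{-1}\log C_1$. The last two terms are $o(\Phi(\eps))$, and $\delta$ is arbitrary.
\end{proof}

The probability bound of Algorithm~\ref{alg} is anchored at time zero. Unlike that of the QP, it need not hold conditionally from a later time, because margin saved earlier may then be spent. The barrier of Theorem~\ref{thm:main} does not have this limitation.

\section{The Mean-Square Correction}

The QP minimizes the size of its correction, so the barrier $\psi$ might still be efficient by that measure. We show that it is not, in the single-input case. For a policy $\pi$, let
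\[
J(\pi)\coloneqq\lim_{T\to\infty}\big\langle|\pi(X)-\piref(X)|^2\big\rangle_T=\mu^\pi\big(|\pi-\piref|^2\big).
\]

\begin{theorem}[Mean-Square Gap]\label{thm:ms}
Let Assumption~\ref{as:1} hold with $U=[-1,1]$, $g\in C^1$, and $\partial\Omega$ of class $C^{2,\alpha}$. Suppose that $q\coloneqq g\cdot\nabla\psi$ has a nonzero gradient at each of its zeros in $\overline\Omega$. Then, as $\eps\to0$,
\[
J(Q[\psi,\gamma])=J(\pi^*)+O\big(\eps\log(1/\eps)\big).
\]
On the other hand, there is $\kappa_1>0$ such that, for every small $\eps$, some Lipschitz policy $\pi$ with $\gamma^\pi\le\gamma$ satisfies
\[
J(Q[\psi^\pi,\gamma])\le J(\pi^*)-\kappa_1\sqrt\eps .
\]
\end{theorem}

\begin{proof}
The hypotheses give $|\{|q|\le r\}|\le Cr$ for all $r>0$, and $\pi^*=\operatorname{sgn}q$ almost everywhere. In this proof we rescale $\varphi$ so that $\int\psi\varphi=1$. By \cite[Theorem~9.15]{gt}, every $\psi^\pi$ belongs to $\mathcal W=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)\subset C^1(\overline\Omega)$, and $\mathcal L=\A^{\pi^*}+\gamma^*:\mathcal W\to L^p(\Omega)$ is Fredholm of index zero. Its kernel is spanned by $\psi$, and its range is the annihilator of $\varphi$.

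We first expand $J$ around $\pi^*$. For a policy $\pi$, put $v=\pi-\pi^*$ and $e(\pi)=\|vq\|_p$, and let $\|v\|_1\to0$. Since $a(x,\pi(x))\psi=|vq|$, equation \eqref{eq:gap} gives
\begin{equation}\label{eq:rate}
0\le\gamma^\pi-\gamma^*\le C\|vq\|_1\le Ce(\pi).
\end{equation}
Let $h$ be the multiple of $\psi^\pi$ with $\int h\varphi=1$, and rescale $\varphi^\pi$ so that $\int h\varphi^\pi=1$. By Lemma~\ref{lem:linear}, $h\to\psi$ and $\varphi^\pi\to\varphi$ uniformly. The difference $w=h-\psi$ satisfies $\int w\varphi=0$ and
\[
\mathcal Lw=-vq-v\,g\cdot\nabla w-(\gamma^\pi-\gamma^*)h .
\]
Thus $\|w\|_{C^1}\le Ce(\pi)+C\|v\|_p\|w\|_{C^1}$. Since $\|v\|_p\to0$, the last term can be absorbed, and
\begin{equation}\label{eq:C1}
\|h-\psi\|_{C^1}\le Ce(\pi).
\end{equation}
Let $\Delta=(\pi^*-\piref)^2$, and choose $z\in\mathcal W$ with $\mathcal Lz=-(\Delta-\mu(\Delta))\psi$. The identity $\int\varphi^\pi(\A^\pi+\gamma^\pi)z\,dx=0$, together with \eqref{eq:rate} and \eqref{eq:C1}, gives
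\[
\mu^\pi(\Delta)-\mu(\Delta)=\int v\,(g\cdot\nabla z)\,\varphi^\pi\,dx+O(e(\pi)).
\]
Put $\beta=\varphi\,g\cdot\nabla z\in C_0(\Omega)$. Since $|(\pi-\piref)^2-\Delta|\le4|v|$, we conclude that
\begin{equation}\label{eq:expand}
J(\pi)-J(\pi^*)=\mu\big((\pi-\piref)^2-\Delta\big)+\int v\beta\,dx+o(\|v\|_1)+O(e(\pi)).
\end{equation}

For $\pi=Q[\psi,\gamma]$, the constraint gives $|vq|\le\eps$. Hence $e(\pi)=O(\eps)$ and
\[
\|v\|_1\le\int\min(2,\eps/|q|)\,dx=O(\eps\log(1/\eps)).
\]
The first claim follows from \eqref{eq:expand}.

For the second claim, let $E=\{a_0\le r\}$, which is relatively closed in $\Omega$ and contained in $\{|q|\le Cr\}$. By \eqref{eq:smooth}, there is a Lipschitz policy $\pi$ with $\pi=\piref$ on $E$ and $\|\pi-\pi_E\|_p\le r^2$. Then $\|vq\|_1\le Cr^2$ and $e(\pi)\le Cr^{1+1/p}$. By \eqref{eq:rate}, we have $\gamma^\pi\le\gamma$ if $r$ is a sufficiently small fixed multiple of $\sqrt\eps$, and we make this choice. By \eqref{eq:C1}, the function $q_h=g\cdot\nabla h$ satisfies $\omega\coloneqq\|q_h-q\|=o(r)$.

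Let $\hat\pi=Q[h,\gamma]=Q[\psi^\pi,\gamma]$. Its constraint reads $(u-\pi)q_h+(\gamma-\gamma^\pi)h\ge0$, so $\hat\pi=\piref$ on $E$. Where $|q|>2\omega$, the function $q_h$ has the sign of $q$ and $|q_h|\ge|q|/2$. The constraint therefore implies that, almost everywhere outside $E$,
\[
|\hat\pi-\pi^*|\le|\pi-\pi_E|+\min(2,C\eps/|q|)+2\cdot1_{\{|q|\le2\omega\}} .
\]
Consequently $\int_{\Omega\setminus E}|\hat\pi-\pi^*|\,dx=o(r)$ and $e(\hat\pi)=o(r)$. Applying \eqref{eq:expand} to $\hat\pi$ gives
\begin{equation}\label{eq:strip}
J(\hat\pi)-J(\pi^*)=\int_E\big[(\piref-\pi^*)\beta-\Delta\,\psi\varphi\big]dx+o(r).
\end{equation}

On the side $\{\pm q>0\}$, we have $a_0=(1\mp\piref)|q|/\psi$, $\piref-\pi^*=\mp(1\mp\piref)$, and $\Delta=(1\mp\piref)^2$. The argument for \eqref{eq:coarea}, applied to each side, gives for $\chi\in C_0(\Omega)$
\[
\lim_{r\to0}\frac1r\int_{E\cap\{\pm q>0\}}\chi\,dx=\int_{\mathcal S}\frac{\chi\,\psi}{(1\mp\piref)|\nabla q|}\,d\mathcal H^{n-1}.
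\]
The two terms of \eqref{eq:strip} containing $\beta$ therefore cancel to order $r$, and we are left with
\[
J(\hat\pi)-J(\pi^*)=-2r\int_{\mathcal S}\frac{\psi^2\varphi}{|\nabla q|}\,d\mathcal H^{n-1}+o(r).
\]
The integral is positive, and $r$ is a fixed multiple of $\sqrt\eps$.
\end{proof}

\section{An Explicit Example and Discussion}

Consider $dX_t=u_t\,dt+dW_t$ with $\Omega=(-1,1)$, $U=[-1,1]$, and $\piref=0$. Direct substitution gives
\[
\gamma^*=\tfrac12,\qquad\pi^*(x)=-\operatorname{sgn}x,\qquad\psi(x)=(1-|x|)e^{|x|},\qquad\mu(dx)=\tfrac32(1-|x|)^2dx .
\]
Thus $a_0(x)=|x|/(1-|x|)$ and $F(r)=1-(1+r)^{-3}$, so that
\[
\Peig(\eps)\sim3\eps,\qquad\Popt(\eps)\sim\sqrt{6\eps}.
\]

The gap can also be seen at a finite margin. The QP with barrier $\psi$ passes the reference on $|x|\le\eps/(1+\eps)$. Now take the policy that equals $0$ on $|x|\le\ell$ and $\pi^*$ elsewhere. Put $k=\sqrt{1+2\eps}$ and $\omega=\sqrt{2\eps}$. Matching $\cos kx$ with a multiple of $e^{|x|}\sin(\omega(1-|x|))$ shows that, for small $\eps$, this policy has rate exactly $\gamma$ when
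\[
1+k\tan(k\ell)=\omega\cot\big(\omega(1-\ell)\big).
\]
For $\eps=0.01$, a margin of two percent, the solution is $\ell\approx0.086$. The QP's half-width at the same certified rate is about $0.0099$.

Every exponent in \eqref{eq:law} occurs. On $(-1,1)^n$, take standard Brownian noise and let $m\le n$ inputs in $[-1,1]$ drive the first $m$ coordinates. Then $\psi$ is a product of one-dimensional eigenfunctions, $s_i(x)=-x_i/(1-|x_i|)$, and switching is regular.

The scope of the results should be kept in mind. The horizon tends to infinity before the margin tends to zero, and we make no optimality claim at large margins. In dimension two and higher, Assumption~\ref{as:2} and regular switching have to be checked for the system at hand. We have not verified them for the numerical examples of \cite{jang}.

\section{Conclusion}

For nondegenerate control-affine diffusions satisfying Assumptions~\ref{as:1} and~\ref{as:2}, we determined to leading order how often a safety filter can leave its reference unchanged when the decay rate is close to optimal. Under regular switching, the SCBF-QP with the safest eigenfunction falls short of this limit according to a power law that depends only on the number of inputs. The limit is reached either by using the eigenfunction of a suitably less safe policy or by enforcing the barrier inequality on time average.

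Several questions remain. The parameters of Algorithm~\ref{alg} were chosen for the long-run limit, and its finite-horizon pass-through fraction has not been analyzed. It would be useful to know whether switching is always regular for linear systems on convex safe sets. Finally, input-dependent and rank-deficient noise are not covered, since the proofs rely on uniform convergence of the adjoint eigenfunction.

\end{document}
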